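# The Affine Shape of a Regular Credal Network Determines Its Causal Graph up to Twins

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study what a convex set of probabilities says about causal structure when the variables themselves are not given. We consider the convex set generated by a separately specified credal network. Its local sets are assumed to be *regular*: strictly positive, full-dimensional polytopes with no four coplanar extreme points. We prove that this convex set, known only up to an affine bijection, determines the directed graph and the number of values of each variable, once twins (nodes with the same parents and the same children) are merged. It also determines, up to relabelling, the local sets of all the variables that have children. For binary networks the graph is determined without merging. As an application, we identify a regular network whose variables are all hidden behind an unknown noisy channel with linearly independent output distributions, given the whole convex set of observable distributions.

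## 1 INTRODUCTION

A single probability distribution for two variables can be factorized in either order. A convex set of probabilities is in general smaller than the combination of its marginal and conditional sets. De Campos and Moral (1995) observed this, and called $X$ a *cause* of $Y$ when $H^{X,Y}=H^X\otimes H^{Y|X}$. They closed their paper by asking how the decompositions of a convex set are related to the determination of causal relationships.

The question can be read in two ways:

- With given variables.- We know the variables and their joint convex set, and we look for the arcs.
- Without given variables.- We know only a convex set, with no coordinates, and we look for the variables as well as the arcs.

The second reading arises when the variables are hidden and we see only a noisy signal produced by them. The observable distributions then form an affine image of the joint convex set, under an unknown map. We solve this second problem for regular credal networks. The result holds for every regular network, with no exceptional set of parameters.

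When the variables are observed, the independences of one faithful distribution give the graph up to Markov equivalence (Verma and Pearl 1990). Changes in the mechanisms can orient the remaining arcs (Tian and Pearl 2001, Guo et al. 2023). For hidden discrete variables, Kivva et al. (2021) recover the hidden distribution from an oracle for mixture components, under conditions on the graph that links hidden and observed variables. Zhang, Wang and Gu (2026) obtain generic identifiability, also using such a graph. In both cases faithfulness then gives a Markov equivalence class. For continuous variables with deterministic invertible mixing, Jin and Syrgkanis (2023) recover the graph in linear models or from groups of single-node interventions, and Ng et al. (2026) do so for additive and heteroscedastic noise models.

Here the mixing is noisy and unstructured, no mixture component is known, the distributions carry no labels, and all the arcs are oriented. In exchange, we need more distributions than these authors. The whole convex set must be known, and each row of each conditional table must vary separately.

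Section 2 introduces regular networks and Section 3 states the main theorem. Section 4 shows that the last variables of a network can be recognized from the affine structure. Section 5 completes the proof. Finally, Section 6 considers hidden variables.

## 2 NETWORKS OF CONVEX SETS OF PROBABILITIES

Let $G$ be a directed acyclic graph on a finite set $V$. Each node $v$ carries a variable $X_v$ with values in a finite set $U_v$ of size $m_v\ge 2$. We write $U_S=\prod_{v\in S}U_v$, and $f^{\downarrow S}$ for the marginal of a function $f$ on $U_S$. Functions of different variables are multiplied pointwise. For a configuration $\pi\in U_P$, the *cylinder* $[\pi]$ is the event $X_P=\pi$, and $1_\pi$ is its indicator. Two configurations are *compatible* if their cylinders meet.

A *sink* is a node without children. The other nodes are *inner*, and they form the set $N$. A set of nodes is *ancestral* if it contains the parents of its elements. Two nodes are *twins* if they have the same parents and the same children.

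**Definition 1** *A finite set $E$ of probability distributions on a finite set $U$ with $|U|\ge2$ is regular if*

- *(R1) its elements are strictly positive;*
- *(R2) it spans $\mathbb R^U$;*
- *(R3) any four or fewer distinct elements are linearly independent.*

By (R3), a line contains at most two points of $E$ and a plane at most three. By (R2), each coordinate takes at least two values on $E$.

A *row* is a pair $r=(v,\pi)$ with $\pi\in U_{pa(v)}$. A separately specified *credal network* assigns to each row a polytope of distributions on $U_v$, its *local set*, with set of extreme points $E_r$. A *selection* $\theta$ chooses one $\theta_r\in E_r$ for each row. Put

$$p_\theta(x)=\prod_{v\in V}\theta_{v,x_{pa(v)}}(x_v),\qquad H=\mathrm{CH}\{p_\theta:\theta\text{ a selection}\},$$

where CH is the convex hull. The set $H$ is the *strong extension* of the network (Cozman 2000). It is the combination, by the operator $\otimes$ of De Campos and Moral, of the sets of conditional tables. If $S$ is ancestral, the restriction $\theta_S$ is a selection of the subnetwork on $S$, and $p_\theta^{\downarrow S}=p_{\theta_S}$.

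**Definition 2** *A network is regular if every $E_r$ is regular.*

This includes all binary networks with intervals $[l,u]$, $0<l<u<1$. It also includes the row-by-row $\varepsilon$-contamination of any positive Bayesian network, for $0<\varepsilon<1$, because its local sets are simplices. For a variable with four or more values, (R3) holds whenever the extreme points are in general position. For three values it allows only triangles. Different rows of a node may have the same local set.

**Lemma 1** *Let $E$ and $F$ be regular.*

1. *If $a,b,c,d\in E$, $\lambda>0$ and $a-b=\lambda(c-d)\neq0$, then $a=c$ and $b=d$.*
2. *The set of product distributions $\{a(x)b(y):a\in E,\ b\in F\}$ is regular.*

**Proof.-** For 1, we have $a+\lambda d=b+\lambda c$, so $\{a,d\}=\{b,c\}$ by (R3). Since $a\ne b$ and $c\ne d$, the claim follows.

For 2, (R1) and (R2) are clear. Given a linear relation among at most four distinct products, collect the terms with the same first factor. By (R3) for $E$, each collection sums to zero. By (R3) for $F$, its coefficients vanish. ∎

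**Lemma 2** *In a regular network:*

1. *$\theta\mapsto p_\theta$ is a bijection onto the set $\mathrm{Ext}(H)$ of extreme points.*
2. *$H$ spans $\mathbb R^{U_V}$.*
3. *If $S$ is ancestral, the differences $p_\theta-p_\eta$ with $\theta_S=\eta_S$ span the kernel of marginalization to $S$.*

**Proof.-** Suppose that $p_\theta$ is a convex combination, with positive weights, of distributions $p_{\theta^i}$. Conditioning on $\pi$ expresses $\theta_{v,\pi}$ as such a combination of the $\theta^i_{v,\pi}$. Since $\theta_{v,\pi}$ is extreme, $\theta^i=\theta$ for all $i$. This gives 1.

For 2 we use induction, removing a sink $v$. A change in the row $(v,\pi)$ gives a difference $p_\xi1_\pi(a-b)$, where $\xi$ is any selection on $V\setminus\{v\}$. By induction and (R2), these differences span the functions with zero marginal on $V\setminus\{v\}$. The marginals $p_\xi$ span $\mathbb R^{U_{V\setminus\{v\}}}$, and 2 follows.

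The span in 3 is contained in the kernel. Fix a product $k$ of selected tables for the nodes outside $S$. Modulo this span, each $p_\theta$ equals $p_{\theta_S}k$. By 2, the span has codimension at most $|U_S|$, so it is the whole kernel. ∎

A class of twins can be merged into one variable, whose extreme points in each row are the products of those of its members. This leaves $H$ unchanged and preserves regularity, by Lemmas 1 and 2. Merging every class gives a network without twins.

## 3 THE IDENTIFICATION THEOREM

We first show how probabilities can be read from an affine shape.

**Example.-** Let $X$ and $Y$ be binary, with $P(X=1)\in[l,u]$. If there is no arc, $H$ is a tetrahedron. If $X\to Y$, it is a deformed cube. The four edges along which $P(Y|X=1)$ changes are parallel, and have two lengths in the ratio $\alpha=u/l$. For $P(Y|X=0)$ the ratio is $\gamma=(1-l)/(1-u)$. Affine bijections preserve ratios of parallel segments, and

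$$l=\frac{\gamma-1}{\alpha\gamma-1},\qquad u=\alpha l .$$

So the shape reveals both the arc and the interval of the cause, up to the exchange of its two values. ∎

In larger networks an edge of $H$ may change many rows at once, and segments may be parallel by numerical accident. The proof has to allow for both.

Consider two regular networks, and mark the objects of the second with primes. Their numbers of nodes and values are not assumed equal. Let $\Phi:H\to H'$ be an affine bijection. By Lemma 2, it extends to a linear isomorphism $\mathbb R^{U_V}\to\mathbb R^{U'_{V'}}$ that preserves total mass. It also defines a bijection $\theta\mapsto\theta'$ between selections, by $\Phi p_\theta=p_{\theta'}$.

**Theorem 1** *Consider two regular networks without twins and an affine bijection $\Phi:H\to H'$.*

1. *There is an isomorphism of directed graphs $G\to G'$ that preserves the number of values of each variable.*
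2. *Fix a selection $\theta$, and let $\Theta$ be the set of selections that agree with it on the rows of the sinks. There is a bijection $\beta:U_N\to U'_{N'}$ such that, for all $\eta\in\Theta$ and $x\in U_N$,*
$$p_{\eta'}(\beta x)=p_\eta(x),\qquad \Phi\big(p_\eta(\cdot\,|x)\big)=p_{\eta'}(\cdot\,|\beta x).$$
3. *For each $x\in U_N$, with $x'=\beta x$, there is an isomorphism $\varphi_x$ as in 1 such that, for all $\eta\in\Theta$ and $v\in N$,*
$$p_\eta(x_v|x_{pa(v)})=p_{\eta'}(x'_{v'}|x'_{pa(v')}),\qquad v'=\varphi_x(v).$$

Here $p_\eta(\cdot\,|x)$ is regarded as a distribution on $U_V$.

**Corollary 1** *If two regular binary networks, with or without twins, have affinely isomorphic strong extensions, then their directed graphs are isomorphic.*

**Proof.-** Merge the twins and apply Theorem 1. A merged variable with $2^k$ values comes from exactly $k$ twins. ∎

For instance, a binary chain $X\to Y\to Z$ and a binary fork $X\leftarrow Y\to Z$ are Markov equivalent, but no choice of regular intervals gives them the same shape.

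**Example.-** None of the hypotheses can simply be dropped.

- Without (R1), vacuous local sets give the whole simplex for every graph.
- Without (R2), precise local sets give a point for every graph.
- Without (R3), any regular network can be replaced by one variable whose local set is $H$.
- Twins can be merged without changing $H$.

The restriction to inner nodes in part 3 is also needed. The local set of a row $(v,\pi)$ of a sink can be replaced by any affinely equivalent regular set. Applying the corresponding linear map to the coordinate $x_v$, on the cylinder $[\pi]$, gives an affine bijection between the two strong extensions. ∎

## 4 RECOGNIZING THE LAST VARIABLES

In this section the two networks are regular and non-empty, and they may have twins. The first lemma restricts the way in which a row of one network can depend on the rows of the other.

**Lemma 3** *Let $S$ be ancestral, and let $g$ map the selections into a regular set $E$. Assume that*
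$$h(\theta_S)\,g(\theta)=\Lambda p_\theta$$
*for a positive function $h$ and a linear map $\Lambda$. Then $g$ does not depend on the rows of any node that has a parent outside $S$.*

**Proof.-** Suppose otherwise. Let $v$ be the first node, in a topological order, that has a parent $u\notin S$ and on whose rows $g$ depends. Note that $v\notin S$. Take two selections on which $g$ differs and which differ only in one row $(v,\pi)$, where their values are $a$ and $b$. Keep the rows outside $S\cup\{u\}$ as in these selections. We obtain two different functions $g_a$ and $g_b$ of $(\theta_S,\theta_u)$.

For $\sigma\in U_{pa(u)}$ put $t_\sigma=\theta_{u,\sigma}(\pi_u)$. The two joint distributions differ only on $[\pi]$, where the factor of $u$ is $\sum_\sigma t_\sigma1_\sigma$. So there is a fixed function $k$ such that

$$h(\theta_S)(g_a-g_b)=\sum_\sigma t_\sigma D_\sigma(\theta_S),\qquad D_\sigma(\theta_S)=\Lambda(p_{\theta_S}1_\sigma k). \tag{1}$$

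We reach a contradiction by showing that every $D_\sigma$ vanishes. The $t_\sigma$ vary independently, and each takes at least two values. If $u$ has a parent outside $S$, then $g$ does not depend on the rows of $u$, by the choice of $v$, and (1) gives $D_\sigma=0$.

Assume then that $pa(u)\subseteq S$. Let $\ell_\sigma>0$ be the least value of $t_\sigma$. We claim that

$$\sum_\sigma \ell_\sigma D_\sigma(\theta_S)=0\quad\text{for every }\theta_S. \tag{2}$$

Fix $\theta_S$. The function $g_a$ is a sum of terms, each depending on one row of $u$. If two terms were non-constant, the same non-zero difference would occur for two different pairs of points of $E$, against Lemma 1. So $g_a$ depends on at most one row, and so does $g_b$. Hence at most two of the vectors $D_\sigma(\theta_S)$ are non-zero.

If none is, (2) holds. If exactly one is, then $g_a-g_b$ takes two different, positively proportional, non-zero values, which Lemma 1 excludes.

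If exactly two are, then $g_a$ depends only on a row $\sigma_1$ and $g_b$ only on a different row $\sigma_2$. By (1), there are a point $c$ and non-zero vectors $d_1,d_2$ with

$$g_a=c+t_{\sigma_1}d_1,\qquad g_b=c+t_{\sigma_2}d_2 .$$

All these values lie in a plane, which contains at most three points of $E$. Each function takes at least two values, so they share one. As the $t_\sigma$ are positive, $d_1$ and $d_2$ point along the same ray from $c$. This ray contains only two points of $E$. Both functions therefore take the same two values, and each takes the one nearer to $c$ when its $t_\sigma$ equals $\ell_\sigma$. There $g_a=g_b$, which proves (2).

By Lemma 2, (2) implies $\sum_\sigma\ell_\sigma\Lambda(q1_\sigma k)=0$ for all $q\in\mathbb R^{U_S}$. Taking $q=p_{\theta_S}1_\sigma$ gives $D_\sigma(\theta_S)=0$. ∎

The *depth* of a node is the length of the longest directed path ending at it. Let $V_i$ be the set of nodes of depth at most $i$, with $V_{-1}=\emptyset$.

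**Proposition 1** *For every $i$, two selections agree on $V_i$ if and only if their images agree on $V'_i$. In particular, both graphs have the same maximum depth $d$.*

**Proof.-** The case $i=-1$ is trivial. Assume the statement for $i-1$, and take a row $(v',\pi')$ with $v'\in V'_i$. Put $g(\theta)=\theta'_{v',\pi'}$ and $h=p_{\theta'}(\pi')$. By induction, $h$ is a function of $\theta_{V_{i-1}}$. The product $hg=p_{\theta'}(X_{v'}=\cdot\,,\pi')$ is linear in $p_\theta$. By Lemma 3, $g$ depends only on $\theta_{V_i}$. The converse follows by symmetry. ∎

**Definition 3** *A node is terminal if it has depth $d$ and its parent set is maximal, for inclusion, among those of the nodes of depth $d$. A group is the set $C$ of all terminal nodes with a given parent set $P$. A block is a pair $b=(C,\pi)$ with $\pi\in U_P$, and it consists of the rows $(v,\pi)$, $v\in C$. Two distinct selections are neighbours if they differ only inside one block.*

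The value of a selection on a block $b=(C,\pi)$ is identified with the product of its rows. It ranges over a regular set $E_b$ of distributions on $U_C$. We write $1_b$ for $1_\pi$. Different blocks have different cylinders.

**Proposition 2** *Two selections are neighbours if and only if their images are neighbours.*

**Proof.-** Fix $\theta$, and let $F$ be the set of selections that agree with it on $V_{d-1}$. For $\eta\in F\setminus\{\theta\}$ define

$$A(\eta)=\{\xi\in F:\ p_\xi+p_\eta-p_\theta\in\mathrm{Ext}(H)\}.$$

By Proposition 1, $\Phi$ preserves this construction. So it is enough to prove that $\eta$ is a neighbour of $\theta$ exactly when $A(\eta)$ is maximal among these sets.

For $y\in U_{V_{d-1}}$, let $\xi[y]$ be the product of the distributions $\xi_{v,y_{pa(v)}}$ over the nodes of depth $d$. For fixed $y$, these products form a regular set. Let $Y(\eta)=\{y:\eta[y]\ne\theta[y]\}$. This is the union of the cylinders of the rows in which $\eta$ and $\theta$ differ. We have

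$$A(\eta)=\{\xi\in F:\ \xi[y]=\theta[y]\text{ for all }y\in Y(\eta)\}. \tag{3}$$

Indeed, if $p_\zeta=p_\xi+p_\eta-p_\theta$, then marginalization gives $\zeta\in F$. Hence $\zeta[y]-\xi[y]=\eta[y]-\theta[y]$, and Lemma 1 gives $\xi[y]=\theta[y]$ on $Y(\eta)$. Conversely, given such a $\xi$, we obtain $\zeta$ by copying into $\xi$ the rows of $\eta$ that differ from $\theta$.

For a neighbour in the block $b=(C,\pi)$ we have $Y(\eta)=[\pi]$. Call the resulting set $A_b$. Every $Y(\eta)$ contains the cylinder of some block, so every $A(\eta)$ is contained in some $A_b$.

Now suppose that $A(\eta)\supseteq A_b$. The rows $(v,\tilde\pi)$ with $v\in C$ and $\tilde\pi\neq\pi$ are unconstrained in $A_b$, so (3) forces $Y(\eta)\subseteq[\pi]$. Thus each row $(w,\sigma)$ in which $\eta$ differs from $\theta$ has $[\sigma]\subseteq[\pi]$. Then $pa(w)$ contains the parent set of $C$, and by maximality the row belongs to $b$. So $\eta$ is a neighbour in $b$, and $A(\eta)=A_b$. The two facts give the characterization. ∎

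Let $T$ be the set of terminal nodes and $S=V\setminus T$. Terminal nodes are sinks, so $S$ is ancestral and contains $N$. Two selections are joined by a chain of neighbours exactly when they agree on $S$. By Proposition 2 and Lemma 2, $\Phi$ therefore induces a linear isomorphism $\Phi_S$ with

$$(\Phi f)^{\downarrow S'}=\Phi_S(f^{\downarrow S}).$$

It maps the strong extension of the subnetwork on $S$ onto that of the subnetwork on $S'$.

For fixed $\theta_S$ we also get a bijection $\prod_bE_b\to\prod_{b'}E_{b'}$ that preserves neighbours in both directions. Such a bijection acts coordinate by coordinate. To see this, fix a base point. Its neighbours form disjoint cliques, one for each block, and this gives a bijection $b\mapsto b'$ together with bijections $E_b\to E_{b'}$. The map preserves the number of blocks in which two points differ, since this is their distance in the neighbour graph. Finally, a point has a non-base value $a$ in block $b$ exactly when it is closer to the neighbour given by $(b,a)$ than to the base point.

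We call the correspondence $(b,a)\mapsto(b',a')$ the *dictionary* at $\theta_S$. It may vary with $\theta_S$, but only in a limited way.

**Proposition 3** *The dictionary does not change when a row of an inner node of $G$ changes.*

**Proof.-** Fix a block $b=(C,\pi)$ with parent set $P$, and put $R=V\setminus C$. Fix $a_0\in E_b$, values for the other blocks of $C$, and any block $b'$ of the second network with a value $a'\in E_{b'}$.

Given a selection $\xi$ on $R$, let $\theta$ be its extension by the fixed values. Let $\hat\theta$ be the selection whose image is $\theta'$ with the block $b'$ reset to $a'$, and let $g(\xi)$ be the value of $\hat\theta$ on $b$. For $a\ne a_0$, we have $g(\xi)=a$ exactly when the dictionary at $\xi_S$ sends $(b,a)$ to $(b',a')$. So the functions $g$, for all the choices of $a_0,b',a'$, determine the entries of the dictionary for $b$.

Resetting a block is a linear operation on joint distributions: on its cylinder, we sum out the group and multiply by the new value. Hence $p_{\hat\theta}$ is linear in $p_\xi$. Also $\hat\theta_R=\xi$ whenever $g(\xi)\neq a_0$, so

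$$1_\pi p_{\hat\theta}-(1_\pi p_{\hat\theta})^{\downarrow R}a_0=1_\pi p_\xi\,(g(\xi)-a_0).$$

It follows that there is a linear map $\Lambda$ with

$$1_\pi p_\xi\, g(\xi)=\Lambda p_\xi . \tag{4}$$

Consider a row $(u,\sigma)$ with $u\in R$. There are three cases, and only the last uses that $u$ is inner.

*Case 1: some other row $(u,\tilde\sigma)$ is compatible with $\pi$.* Take $x\in U_R$ compatible with $\pi$ and $\tilde\sigma$, and two values of the row $(u,\tilde\sigma)$ that differ at $x_u$. Index them by $j=0,1$. Index any two values of $(u,\sigma)$ by $i=0,1$, and fix the remaining rows. The four distributions satisfy $p_{00}+p_{11}=p_{01}+p_{10}$. With $q_{ij}=1_\pi p_{ij}$, equation (4) gives

$$q_{00}g_{00}+q_{11}g_{11}=q_{01}g_{01}+q_{10}g_{10}.$$

The $q_{ij}$ are non-negative and non-zero, and distinct $g_{ij}$ are linearly independent. If $g_{00}\ne g_{10}$, comparing coefficients gives $g_{01}=g_{00}$ and $g_{11}=g_{10}$, and then $q_{00}=q_{01}$. This is false at $x$. So $g$ does not depend on $(u,\sigma)$.

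In the remaining cases, $\sigma$ is the only configuration of $pa(u)$ compatible with $\pi$. Thus $[\pi]\subseteq[\sigma]$, and by Case 1, $g$ does not depend on the other rows of $u$.

*Case 2: $u\in P$.* Changing the block $b$ from $a_0$ to $a\neq a_0$ changes the joint distribution by $1_\pi p_\xi(a-a_0)$. A change in $(u,\sigma)$ multiplies this vector by a positive number, and hence also its image under $\Phi$. That image is the difference between the distributions of two neighbours. The projection of its support on $U'_{S'}$ is the cylinder of their block, and so identifies the block. Its marginal on the group of that block is a positive multiple of the difference of the two values, which identifies both values by Lemma 1. So the entries of the dictionary for $b$ do not change.

*Case 3: $u\notin P$, and $u$ has a child $w$.* Then $w\in R$ and $pa(w)\not\subseteq P$. At least two rows of $w$ are compatible with $\pi$, so by Case 1, $g$ does not depend on any row of $w$. Take $x\in U_R$ in $[\pi]$, and two values of the row $(w,x_{pa(w)})$ that differ at $x_w$.

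Fix all other rows except those of $u$. The difference between the two distributions $p_\xi$ has the form $\sum_\tau t_\tau f_\tau$. Here $t_\tau=\xi_{u,\tau}(x_u)$, the function $f_\tau$ is fixed and vanishes outside $[\tau]$, and $1_\pi f_\sigma\ne0$. By (4),

$$t_\sigma\,1_\pi f_\sigma\, g=\sum_\tau t_\tau\,\Lambda f_\tau .$$

The left side does not depend on the rows $(u,\tau)$ with $\tau\ne\sigma$, so $\Lambda f_\tau=0$ for them. Dividing by $t_\sigma$ gives $1_\pi f_\sigma g=\Lambda f_\sigma$. So $g$ does not depend on $(u,\sigma)$. ∎

## 5 RECONSTRUCTION OF THE NETWORK

We repeat the construction with $\Phi_S$ and continue until no node is left. This gives ancestral sets $V=S_0\supset S_1\supset\dots\supset S_s=\emptyset$, with induced isomorphisms $\Phi_{S_i}$. From now on, groups and blocks are those of all the stages. The groups partition $V$, and twins always fall in the same group.

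Fix a selection $\theta$. The dictionaries at $\theta_{S_1},\dots,\theta_{S_s}$ give a bijection $b\mapsto b'$ between all the blocks of the two networks.

**Proposition 4** *For every set $\mathcal B$ of blocks,*

$$\Phi\Big(p_\theta\prod_{b\in\mathcal B}1_b\Big)=p_{\theta'}\prod_{b\in\mathcal B}1_{b'} .$$

**Proof.-** We use induction on the number of stages, the empty network being trivial. Put $S=S_1$. Let $L$ be the span of the $p_\xi$, where $\xi$ runs over the selections on $S$ that agree with $\theta$ on $S\setminus N$. By Lemma 2 applied to $N$, the elements of $L$ are the arbitrary functions on $U_N$ multiplied by the tables of $\theta$ for $S\setminus N$. So $L$ is closed under multiplication by every $1_b$.

By Proposition 3, all these $\xi$ have the same dictionary. Let $k$ and $k'$ be the products of the terminal tables of $\theta$ and $\theta'$. By linearity,

$$\Phi(qk)=\Phi_S(q)\,k'\qquad(q\in L). \tag{5}$$

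The same identity holds after changing the value of a first-stage block $b$ and making the corresponding change in $b'$. Subtracting the two identities shows that

$$q1_b=0\iff\Phi_S(q)1_{b'}=0\qquad(q\in L). \tag{6}$$

Let $n$ and $n'$ be the numbers of first-stage groups. Take a non-zero $q\in L$ supported on a single configuration of $N$. Then $q1_b=q$ for exactly $n$ first-stage blocks, and $q1_b=0$ for the others. The indicators of the blocks of a group sum to one, so $\Phi_S(q)1_{b'}\ne0$ for at least one block in each first-stage group. By (6), $n\ge n'$, and by symmetry $n=n'$.

Hence there is exactly one such block in each group, and for it $\Phi_S(q)1_{b'}=\Phi_S(q)$. As these $q$ span $L$, every first-stage block satisfies

$$\Phi_S(q1_b)=\Phi_S(q)1_{b'}\qquad(q\in L). \tag{7}$$

Now apply the induction hypothesis to $p_{\theta_S}$ and the blocks of $\mathcal B$ from later stages. Then apply (7) to each first-stage block of $\mathcal B$, and finally (5). ∎

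**Proof of Theorem 1.-** *Step 1: the configurations.* For $x\in U_N$, let $\mathcal B_x$ be the set of blocks whose cylinders contain $x$. It has one block from each group. Since $N$ is the union of the parent sets, $\prod_{b\in\mathcal B_x}1_b=1_x$. The sets $\mathcal B_x$ are exactly the maximal sets of blocks whose indicators have a non-zero product.

By Proposition 4, the bijection of blocks sends each $\mathcal B_x$ to some $\mathcal B_{\beta x}$, where $\beta:U_N\to U'_{N'}$ is a bijection. From now on cylinders are taken in $U_N$ and $U'_{N'}$. Then $\beta$ maps the cylinder of $b$ onto that of $b'$, and

$$\Phi(p_\theta1_x)=p_{\theta'}1_{\beta x}. \tag{8}$$

Put $e_x=p_\theta(\cdot\,|x)$ and $e'_{x'}=p_{\theta'}(\cdot\,|x')$. Since $\Phi$ preserves mass, $\Phi e_x=e'_{\beta x}$. A selection $\eta$ belongs to $\Theta$ exactly when $p_\eta$ is a combination of the $e_x$, and the coefficients are then $p_\eta(x)$. Applying $\Phi$ proves part 2. It also shows that $\Theta$ is mapped onto the set of selections that agree with $\theta'$ on the sinks.

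*Step 2: the values of a group.* Let $b=(C,\pi)$ be a block. Its *cells* are the cylinders $[\pi,z]$ with $z\in U_{C\cap N}$. We show that $\beta$ maps the cells of $b$ onto those of $b'$.

Let $W$ be the set $S_i$ in which $C$ is terminal. Let $Q_b$ be the span of $p_{\theta_W}1_b$ and of the differences $p_\zeta-p_{\theta_W}$, where $\zeta$ is a neighbour of $\theta_W$ in $b$. By (R1) and (R2),

$$Q_b=\{p_{\theta_W}1_b f: f\in\mathbb R^{U_C}\}.$$

Proposition 4 for the subnetwork on $W$, together with the definition of $b'$, gives $\Phi_WQ_b=Q_{b'}$. Comparing dimensions,

$$|U_C|=|U'_{C'}|. \tag{9}$$

Consider the functions $f$ on $U_N$ with these two properties:

- $f(x)=f(y)$ whenever $e_x^{\downarrow W}=e_y^{\downarrow W}$;
- $(fp_\theta)^{\downarrow W}\in Q_b$.

The first says that $f$ depends only on the variables in $N\cap W$. Given this, the second says that $f$ is $1_b$ times a function of the variables in $C\cap N$. By (8), $f$ has both properties if and only if $f\circ\beta^{-1}$ has them for $b'$. The minimal non-empty supports of these functions are the cells, so cells correspond to cells.

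*Step 3: the nodes and the arcs.* We use inclusion–exclusion on logarithms of cardinalities, a device employed by Kivva et al. (2021) for measurement graphs.

Fix $x\in U_N$ and put $x'=\beta x$. Number the groups $C_j$, with parent sets $P_j$. Number the groups $C'_j$ so that the block of $C_j$ in $\mathcal B_x$ corresponds to the block of $C'_j$ in $\mathcal B_{x'}$. For a set $J$ of indices, put $P_J=\bigcup_{l\in J}P_l$. By Step 1, $\beta$ maps $[x_{P_J}]=\bigcap_{l\in J}[x_{P_l}]$ onto $[x'_{P'_J}]$.

The union of the cells of the block $(C_j,x_{P_j})$ that meet $[x_{P_J}]$ is

$$B_{j,J}=[x_{P_j\cup(C_j\cap P_J)}].$$

By Step 2, $\beta B_{j,J}=B'_{j,J}$. Moreover,

$$\frac{|B_{j,\emptyset}|}{|B_{j,J}|}=\prod_{v\in C_j\cap P_J}m_v,\qquad
\frac{p_\eta(B_{j,J})}{p_\eta(B_{j,\emptyset})}=\prod_{v\in C_j\cap P_J}p_\eta(x_v|x_{P_j}).$$

The second equality holds because the variables of a group are independent given their parents. For $\eta\in\Theta$, both products thus have the same value in the two networks.

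Define the *signature* of $v\in C_j$ as $(j,\Gamma(v))$, where $\Gamma(v)=\{l:v\in P_l\}$. Given a set $\Gamma$ of indices, divide either product for the full index set by the same product for the complement of $\Gamma$. The result is the product over the nodes of $C_j$ with $\emptyset\ne\Gamma(v)\subseteq\Gamma$. By induction on $|\Gamma|$, both products over the nodes of signature exactly $(j,\Gamma)$ agree in the two networks, for every $\Gamma\neq\emptyset$. By (9), the product of the $m_v$ also agrees for $\Gamma=\emptyset$.

Nodes with the same signature are twins, so each signature belongs to at most one node. It belongs to a node exactly when its product of cardinalities exceeds one. Matching signatures therefore defines a bijection $\varphi_x:V\to V'$. It preserves the numbers $m_v$ and, for inner nodes, the conditional probabilities in part 3. Finally, for $w\in C_l$ there is an arc $v\to w$ exactly when $l\in\Gamma(v)$. So $\varphi_x$ is an isomorphism of directed graphs. This proves parts 1 and 3. ∎

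For an inner node $v$, let $sur(v)$ be the set of parents of $v$ that are also parents of every child of $v$. This is the surrounding set of Varıcı et al. (2023).

**Theorem 2** *Under the hypotheses of Theorem 1:*

1. *There is a bijection between the rows of the inner nodes of the two networks, under which the local sets are equal up to a permutation of the values.*
2. *Suppose that the identity is the only automorphism of $G$ that preserves the numbers of values. Then all the $\varphi_x$ equal one isomorphism $\varphi$. For each inner node $v$, the value $(\beta x)_{\varphi(v)}$ is obtained from $x_v$ by a bijection that depends only on $x_{sur(v)}$.*

**Proof.-** Consider the functions $\eta\mapsto\eta_r(y)$ on $\Theta$, where $r$ is a row of an inner node and $y$ is a value. The rows vary independently and satisfy (R2). So these functions are pairwise distinct, and a set of them has a constant sum exactly when it is a union of complete rows. By part 3 of Theorem 1, both networks give the same collection of functions. They therefore give the same partition of it into rows, which proves 1.

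In 2, the isomorphism is unique by hypothesis. The argument just given shows that $(\beta x)_{\varphi(v)}$ is a function of $(x_v,x_{pa(v)})$, bijective in $x_v$. For each child $w$ of $v$, the map $\beta$ sends $[x_{pa(w)}]$ onto $[(\beta x)_{pa(\varphi(w))}]$. So $(\beta x)_{\varphi(v)}$ is also a function of $x_{pa(w)}$. On a product space, it then depends only on the coordinates common to all these sets, which are $\{v\}\cup sur(v)$. ∎

The dependence on $sur(v)$ cannot be removed. Relabelling $X_v$ by permutations that depend on $X_{sur(v)}$ gives another regular network with the same graph and the same affine shape. Jin and Syrgkanis (2023) found the corresponding ambiguity for continuous variables.

## 6 THE HIDDEN VARIABLES PROBLEM

Assume now that none of the variables is observed. We observe a signal $O$, with values in any measurable space, whose distribution given $X_V=x$ is $M_x$. The *channel* $M$ is unknown, and it is the same for all the selections. We call it *injective* if the measures $M_x$ are linearly independent. Gaussian distributions with distinct means and a common covariance are an example, however large the noise. The observable convex set is

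$$MH=\Big\{\sum_x p(x)M_x:\ p\in H\Big\}.$$

**Theorem 3** *Suppose that two regular networks without twins, with injective channels $M$ and $M'$, satisfy $MH=M'H'$. Then:*

1. *their directed graphs are isomorphic, with the same numbers of values;*
2. *the local sets of their inner nodes agree, up to relabelling of rows and values;*
3. *at each extreme point of the observable set, the two models give the same joint distribution of the inner variables and $O$, up to a bijection between the configurations of the inner variables.*

*For two regular binary networks, conclusion 1 holds even if there are twins.*

**Proof.-** The maps $M:H\to MH$ and $M':H'\to M'H'$ are affine bijections. Apply Theorems 1 and 2, or Corollary 1, to $\Phi=(M')^{-1}M$. For 3, the extreme point is $Mp_\theta=M'p_{\theta'}$ for a unique $\theta$. Since $H$ spans, $M'\Phi=M$ on the whole space. So (8) gives $M(p_\theta1_x)=M'(p_{\theta'}1_{\beta x})$ for every $x\in U_N$, which is the equality of the joint distributions. ∎

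In particular, at each extreme point the posterior distribution of the inner variables given the signal is identified up to relabelling.

## 7 CONCLUSIONS

For regular networks, the causal graph with twins merged is an affine invariant of the convex set of probabilities. So are, up to relabelling, the local sets of all the variables that have effects. In this class, decomposition determines the causal relationships, as De Campos and Moral suggested it might, and the variables do not have to be supplied in advance.

The results concern identification from an exactly known set, whose number of extreme points is exponential in the number of rows. We have not studied estimation from samples. The proofs use separately specified rows and condition (R3), which probability intervals on non-binary variables often fail. It remains open how far these two assumptions can be weakened, and whether the face lattice alone determines the graph of a regular binary network.
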